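\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

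\title{The Latency--Bandwidth--Precision Trade-off of Communication-Avoiding SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication-avoiding SGD (CA-SGD) reproduces $T$ steps of stochastic gradient descent for a generalized linear model with only $R$ AllReduces. The price is about $T^2/R$ communicated Gram entries. We study how much of this price is necessary. For smooth convex losses and a target error of $2^{-w}$, the answer is governed by $\theta=w/R$, the number of bits of accuracy demanded per AllReduce. We give a randomized algorithm that reproduces every iterate, on every data set, with
\[
 Tw+\frac{T^2}{R}\,\min\{\theta,\theta^2\}
\]
bits per rank, up to factors polylogarithmic in $T$ and the number of ranks. In particular, $(Tw)^{1/3}$ AllReduces suffice at nearly the bandwidth of classical SGD. For $\theta\ge1$ we prove a matching lower bound against all protocols. For $\theta<1$ we prove a matching lower bound, up to logarithms, against all protocols that form their messages from blocks of rows of the local Gram matrices. This class contains SGD, CA-SGD and the new algorithm. For unrestricted protocols and $\theta<1$ we obtain the lower bound with $\theta^4$ in place of $\theta^2$.
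\end{abstract}

\medskip
\noindent\textbf{Keywords:} Communication-avoiding algorithms, mixed precision, stochastic gradient descent, communication complexity, lower bounds

\section{Introduction}

When the features of a generalized linear model are partitioned across $P$ ranks, each SGD step needs an inner product to which every rank contributes. A run of $T$ steps therefore performs $T$ AllReduces of one word each, and latency determines its communication cost.

\paragraph{Communication-avoiding SGD}
CA-SGD \cite{DD20,DK25} groups $s$ steps and reduces their $s\times s$ Gram matrix in one collective. With $R=T/s$ AllReduces it moves about $T^2/R$ words. Every factor saved in latency is thus paid in bandwidth, which limits the useful values of $s$. Devarakonda, Sim\'o Mu\~noz and Guidi \cite{DSG26} add precision as a third resource. They bound the error contributed by each kernel and each collective, and they compare recipes that communicate the Gram matrix in FP32 and in BF16.

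Their study raises a question that the analysis of one algorithm cannot answer. How many bits must be communicated to reproduce $T$ steps of SGD within $2^{-w}$, using $R$ AllReduces? We show that the relevant quantity is
\begin{equation}\label{eq:law}
 \Gamma(T,R,w)=Tw+\frac{T^2}{R}\min\{\theta,\theta^2\},\qquad \theta=\frac wR .
\end{equation}
The first term is the bandwidth of classical SGD. The second charges $\min\{\theta,\theta^2\}$ bits, rather than $w$, to each Gram entry of CA-SGD. When $R\gg w$ this is much less than one bit, and most of the entries are never formed.

\paragraph{Contributions.}
(C1) We give an algorithm that computes all $T$ iterates within $2^{-w}$, with $R$ AllReduces and $O(\Gamma\log^2T\log(PT))$ bits per rank (Theorem~\ref{thm:upper}). It needs no strong convexity, no condition number bound and no randomness in the data. With $R=\lceil(Tw)^{1/3}\rceil$, its bandwidth is within polylogarithmic factors of that of classical SGD.
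(C2) We prove that every protocol needs $\Omega(Tw+(T^2/R)\min\{\theta,\theta^4\})$ bits, already for least squares on two ranks (Theorem~\ref{thm:lower}(a)). This is $\Omega(\Gamma)$ for $\theta\ge1$. For $\theta\ge\log(PT)$, the upper and lower bounds agree up to a constant.
(C3) For $\theta<1$ we prove the lower bound $\Omega(\Gamma/\log(2R))$ for block-local protocols, defined in Section~\ref{sec:model} (Theorem~\ref{thm:lower}(b)). Hence \eqref{eq:law} is the trade-off for this class, up to logarithms, for all $1\le R\le T$. We do not prove this for unrestricted protocols when $\theta<1$.

\section{Background and Related Work}

\subsection{Communication-avoiding and mixed-precision methods}
The Gram reformulation was developed for block coordinate descent in \cite{DFDM19} and for SGD in \cite{DD20,DK25}. In each case, latency falls by a factor $s$ and bandwidth grows by the same factor. The precision recipes of \cite{DSG26} change the constants in this exchange. Mixed precision for $s$-step Krylov methods is analyzed in \cite{CGY22}. For $\theta\ge1$, our algorithm is a pipelined form of iterative refinement \cite{CH18} in which a rounded Gram matrix is the low-precision solver.

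\subsection{Parallel-in-time iteration}
Repeated sweeps over a whole trajectory are the basis of parareal \cite{LMT01}, of pipelined deferred correction \cite{CMO10}, and of parallel solvers for neural networks and optimization runs \cite{SMLE21,AKD26}. Our sweeps use four further known ideas. Averaged query points with an unbiased randomized correction appear in the incremental method of Lan and Zhou \cite{LZ18}. The dyadic estimator is of the multilevel type of Rhee and Glynn \cite{RG15}. The energy argument uses a Zames--Falb multiplier \cite{ZF68,LRP16}. Sending only the low-order bits of a predictable quantity is modulo quantization \cite{LD20}.

\subsection{Communication lower bounds}
Solomonik, Carson, Knight and Demmel \cite{SCKD16} prove trade-offs between latency and bandwidth for schedules of a fixed dependency graph. Such bounds do not constrain a different algorithm for the same output. The round lower bounds for feature-partitioned optimization in \cite{CLZ17}, like the multi-round bounds of \cite{AS15}, restrict the vectors that a rank may form. Vempala, Wang and Woodruff \cite{VWW20} bound the number of bits for regression with no limit on rounds. To our knowledge, no information-theoretic trade-off was known for reproducing SGD.

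Our hard problem is a continuous version of pointer chasing \cite{NW93}. A related matrix chain over $\mathbb F_2$ is studied in \cite{LLMR19}. We embed the chain in SGD by dragging a vector with slowly rotating projections, as in the quantum Zeno effect \cite{AV80}. Section~\ref{sec:many} conditions on extra observations to reduce covariances, an idea taken from \cite{RT12,E20}.

\section{Notation and Communication Model}\label{sec:model}

\subsection{Algorithmic quantities}
Let $a_1,\dots,a_T\in\R^n$ be the sampled rows in the order of use, with repetitions allowed. They form the matrix $Y\in\R^{T\times n}$. Rank $p$ holds a block of columns $Y_p$. Its local Gram matrix is $G_p=Y_pY_p^\top$, and $G=\sum_pG_p$. The batch size is one, and the label and step size of step $i$ are absorbed in a function $\phi_i:\R\to\R$. SGD computes
\begin{equation}\label{eq:sgd}
 x_0=0,\qquad r_i^\star=a_i^\top x_{i-1},\qquad x_i=x_{i-1}-\phi_i'(r_i^\star)\,a_i .
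\end{equation}
Throughout, $P,T\ge2$, $1\le R\le T$, and $w\ge\max\{9,\log_2T\}$ is an integer. Vector norms are Euclidean. All implied constants are absolute.

\subsection{Protocols}
The functions $\phi_i$ and a source of random bits are public. Local computation is exact and is not charged. In an AllReduce, every rank contributes a bit string of a common length, and all ranks receive a string of that length determined by the contributions. The \emph{public history} consists of the public data and the earlier results. It determines the length of the next AllReduce.

A protocol has \emph{bandwidth} $B$ if these lengths always sum to at most $B$. It has \emph{accuracy} $w$ if, on every input satisfying Assumptions~\ref{ass:norm} and~\ref{ass:loss}, the ranks output their blocks of a vector $\widehat x$ such that $\norm{\widehat x-x_T}\le2^{-w}$ with probability at least $0.9$.

\begin{definition}[Block-local protocol]
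A protocol with $R$ AllReduces is \emph{block-local} if it has the following two properties.
\begin{enumerate}
\item Each contribution of rank $p$ is a concatenation of fields. A field is an arbitrary function of the public history and of at most $1+T/(12R)$ consecutive full rows of $G_p$. The public history determines the length of the field and which rows it uses.
\item The output is $\widehat x=Y^\top d$, where the public history determines $d\in\R^T$.
\end{enumerate}
\end{definition}

Different fields of one AllReduce may use different rows. A local Gram entry depends on one row of $G_p$, and so does the local share $(G_pd)_i$ of a margin. Thus SGD and CA-SGD are block-local, for every $s$ and every choice of communicated datatypes. So is Algorithm~\ref{alg:main}.

\subsection{Fixed-point AllReduce}
Our lower bounds allow any reduction operator. Our algorithm needs only integer addition with wraparound.

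\begin{lemma}\label{lem:mod}
Suppose that rank $p$ holds $y_p\in\R$, and that a public number is within $\Delta$ of $y=\sum_py_p$. For $0<\epsilon\le\Delta$, one AllReduce entry of $b=\lceil\log_2(4P\Delta/\epsilon)\rceil$ bits determines $y$ within $\epsilon$.
\end{lemma}

\begin{proof}
Rank $p$ contributes the integer nearest to $Py_p/\epsilon$, modulo $2^b$. The sum of these integers is within $P/2$ of $Py/\epsilon$. It lies in a public interval of length $2P\Delta/\epsilon+P<2^b$, so its residue determines it.
\end{proof}

\section{Algorithm Design}

The algorithm makes $K$ sweeps over the rows, and sweep $t$ produces an approximate trajectory $z_0^t,\dots,z_T^t$. Only a random set of \emph{core} rows responds to the current sweep. The other rows use margins from earlier sweeps and refresh them rarely. Gram entries are then needed only between core rows, and the same entries serve all sweeps.

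\subsection{The sweep recurrence}
Fix an integer $\ell\ge0$. Put $H=2^\ell$, $c_j=2H2^{-j}$ for $0\le j<\ell$, and $c=\sum_jc_j$. Each row $i$ draws the following public random variables once. They are all independent, and we call them the \emph{coins} of row $i$:
\[
 \xi_i\sim\mathrm{Bernoulli}(1/H),\qquad
 \xi_{i,j}\sim\mathrm{Bernoulli}(2^j/H)\ \ (0\le j<\ell),\qquad
 \omega_i\sim\mathrm{Uniform}\{1,\dots,H\}.
\]
Row $i$ is core if $\xi_i=1$. In formulas about row $i$, let $[t]_j$ be the largest integer $u<t$ with $u\equiv\omega_i\pmod{2^j}$. In particular, $[t]_0=t-1$.

The recurrence involves averaged margins $r_i^t$, their communicated approximations $\widetilde r_i^{\,t}$, and the derivatives $\widetilde g_i^{\,t}=\phi_i'(\widetilde r_i^{\,t})$. For $t\le0$, set $r_i^t=\widetilde r_i^{\,t}=0$. For $1\le t\le K$, set $z_0^t=0$ and
\begin{align}
 (1+c)\,r_i^t&=a_i^\top z_{i-1}^t+\sum_{j<\ell}c_j\,r_i^{t-2^j},\label{eq:margin}\\
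 h_i^t&=\widetilde g_i^{\,[t]_\ell}+\sum_{j<\ell}H2^{-j}\xi_{i,j}\bigl(\widetilde g_i^{\,[t]_j}-\widetilde g_i^{\,[t]_{j+1}}\bigr),\label{eq:h}\\
 d_i^t&=h_i^t+H\xi_i\bigl(\widetilde g_i^{\,t}-\widetilde g_i^{\,t-1}\bigr),\qquad z_i^t=z_{i-1}^t-d_i^t\,a_i.\label{eq:d}
\end{align}
The term $h_i^t$ depends only on earlier sweeps. If $\ell=0$, every row is core, $r_i^t=a_i^\top z_{i-1}^t$ and $d_i^t=\widetilde g_i^{\,t}$.

The \emph{stride} of a core row is $1$. The stride of any other row is $2^j$ for the least $j$ with $\xi_{i,j}=1$, or $H$ if there is no such $j$. Row $i$ is \emph{due} in sweep $t$ if $t\equiv\omega_i$ modulo its stride. Equations \eqref{eq:h} and \eqref{eq:d} use $\widetilde r_i^{\,u}$ only if row $i$ is due in sweep $u$. No other margins are communicated.

\subsection{Pipelined mixed-precision algorithm}
Split the rows into $N$ consecutive blocks of at most $\lceil T/N\rceil$ rows. Task $(\beta,t)$ computes the public numbers $d_i^t$ for the rows of block $\beta$. It depends only on tasks $(\beta',t')$ with $\beta'\le\beta$ and $t'\le t$, so tasks with the same value of $\beta+t$ can share their AllReduces. Because \eqref{eq:margin} is linear, each rank maintains an additive share of $r_i^t$ without communication.

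For a core row $i$, let $C(i)$ be the set of earlier core rows in its block. Let $\bar r_i^{\,t}$ be the value that \eqref{eq:margin} gives when $h_{i'}^t$ replaces $d_{i'}^t$ for all $i'\in C(i)$. Its shares are available when the task starts, and
\begin{equation}\label{eq:correct}
 r_i^t=\bar r_i^{\,t}-\frac{H}{1+c}\sum_{i'\in C(i)}G_{ii'}\bigl(\widetilde g_{i'}^{\,t}-\widetilde g_{i'}^{\,t-1}\bigr),
 \qquad \frac H{1+c}\le1.
\end{equation}
This is the inner correction of CA-SGD, restricted to core rows.

The parameters, including a rate $\rho>1$, are chosen in two cases.
\begin{itemize}
\item \emph{Case I: $R<224w$.} Take $\ell=0$, $K=N=\lceil R/2\rceil$ and $\ln\rho=7w/K$.
\item \emph{Case II: $R\ge224w$.} Take the largest $\ell\ge1$ with $112\,w\,2^\ell\ell\le R$. Put $K=28wH\ell$, $N=\lfloor R/4\rfloor$ and $\ln\rho=1/(4H\ell)$.
\end{itemize}
In both cases $K\ln\rho=7w$ and $\max\{H,H\ell\}\le K\le T$. Define
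\[
 \tau_t=\rho^{-t/2},\qquad \Lambda=400T^3,\qquad u_G=\frac1{12T\Lambda\sqrt\rho},\qquad \Delta_t=11T\Lambda\sqrt\rho\,\tau_t .
\]
All communication uses Lemma~\ref{lem:mod}. A Gram entry is sent with public estimate $0$ and $(\Delta,\epsilon)=(1,u_G)$. A margin in sweep $t$ is sent with $(\Delta,\epsilon)=(\Delta_t,\tau_t/2)$. Its public estimate is the value $\widetilde r_i^{\,u}$ from one stride earlier. The accuracy improves from sweep to sweep while the word length stays fixed.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{column block $Y_p$, functions $\phi_i$, public coins, parameters $\ell,K,N,\rho$.}
\KwOut{the local blocks of $z_1^K,\dots,z_T^K$.}
Form $(G_p)_{ii'}$ for all core rows $i$ and all $i'\in C(i)$, and attach them to the first AllReduce\;
\For{$\sigma\leftarrow2$ \KwTo $N+K$, for all tasks $(\beta,t)$ with $\beta+t=\sigma$ together}{
 Compute $h_i^t$ for the rows of block $\beta$ by \eqref{eq:h}\;
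 AllReduce $\bar r_i^{\,t}$ for the core rows\;
 For the core rows in order, obtain $\widetilde r_i^{\,t}$ by inserting the communicated values of $\bar r_i^{\,t}$ and $G_{ii'}$ in \eqref{eq:correct}\;
 Compute $d_i^t$, the local blocks of $z_i^t$ and the local shares of $r_i^t$\;
 \lIf{$\ell\ge1$}{AllReduce $r_i^t$ for the due rows that are not core, obtaining $\widetilde r_i^{\,t}$}
}
\caption{Pipelined CA-SGD with a sampled, low-precision Gram matrix.}
\label{alg:main}
\end{algorithm}

\subsection{Communication cost}

\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg:main} uses at most $R$ AllReduces. Their total length depends only on the coins and has expectation $O(\Gamma\log^2T\log(PT))$. If $\theta\ge\log(PT)$, it is $O(\Gamma)$.
\end{proposition}

\begin{proof}
Every entry has $O(\log(PT)+\log\rho)$ bits. The expected number of Gram entries is at most $2T^2/(NH^2)$. A row is due in a given sweep with probability at most
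\[
 \frac1H+\sum_{j<\ell}\frac{2^j}H\,2^{-j}+\frac1H=\frac{\ell+2}H .
\]
So the expected number of margin entries is at most $TK(\ell+2)/H$.

In Case~I there are $K+N-1\le R$ AllReduces. They carry $O(TR+T^2/R)$ entries of $O(\theta+\log(PT))$ bits. Since $\theta>1/224$ and $R\theta=w$, the claims follow.

In Case~II there are $2(K+N-1)\le R$ AllReduces. Maximality of $\ell$ gives $1/H\le448\,\theta\ell$. The expected number of entries is therefore $O(\ell^2(Tw+T^2\theta^2/R))$. Each has $O(\log(PT))$ bits, and $\ell\le\log_2T$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Cost of $T$ steps. SGD and CA-SGD use words of $O(w)$ bits. Constants and logarithmic factors are omitted.}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Method & AllReduces & Gram entries & Bits per rank\\
\midrule
SGD & $T$ & $0$ & $Tw$\\
CA-SGD, $s=T/R$ & $R$ & $T^2/R$ & $T^2w/R$\\
Algorithm~\ref{alg:main}, $R\le w$ & $R$ & $T^2/R$ & $Tw+T^2w/R^2$\\
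Algorithm~\ref{alg:main}, $R\ge w$ & $R$ & $T^2w^2/R^3$ & $Tw+T^2w^2/R^3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Finite-Precision Analysis}

We first bound the error added by one row, summed over all sweeps. We then sum over the rows and check that the word lengths suffice.

\subsection{Assumptions}

\begin{assumption}[Data normalization]\label{ass:norm}
$\norm{a_i}\le1$ for all $i$.
\end{assumption}

\begin{assumption}[Convex loss and stable step]\label{ass:loss}
Each $\phi_i$ is convex, $\phi_i'$ is $1$-Lipschitz, and $\abs{\phi_i'(0)}\le1$.
\end{assumption}

Examples are logistic regression with step size at most $2$, and least squares with step size at most $1$ and labels in $[-1,1]$. Each step of \eqref{eq:sgd} is a nonexpansive map that moves the origin by at most $1$. Hence $\abs{r_i^\star}\le T$.

We use the standard inequality \cite[Theorem~2.1.5]{N04} for a convex function $\Phi$ with $1$-Lipschitz derivative:
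\begin{equation}\label{eq:coco}
 \Phi'(s)(s-s')\ge\Phi(s)-\Phi(s')+\tfrac12\bigl(\Phi'(s)-\Phi'(s')\bigr)^2 .
\end{equation}
Since $e^y-1\le2y$ on $[0,1]$, the parameters of Case~II satisfy
\begin{equation}\label{eq:rho}
 \rho^H\le2,\qquad \sum_{j<\ell}c_j\bigl(\rho^{2^j}-1\bigr)\le1 .
\end{equation}
In Case~I all sums over $j$ are empty, and the first inequality will not be used.

\subsection{Local error bound}
Let $\cE_i=\sum_{t=1}^K\rho^t\norm{z_i^t-x_i}^2$, so that $\cE_0=0$.

\begin{lemma}[Error added by one row]\label{lem:local}
Run \eqref{eq:margin}--\eqref{eq:d} with any approximations $\widetilde r_i^{\,t}$ that depend only on the coins of rows $1,\dots,i$ and satisfy $\abs{\widetilde r_i^{\,t}-r_i^t}\le\tau_t$. Then
\[
 \E\,\cE_i\le(1+1/T)\,\E\,\cE_{i-1}+400T^4 .
\]
\end{lemma}

\begin{proof}
Condition on the coins of the rows before $i$, and drop the subscript $i$. This fixes $e^t=z_{i-1}^t-x_{i-1}$ and $s^t=r^t-r^\star$ for \emph{all} sweeps $t$. The coins of row $i$ are independent of these quantities, although every sweep reuses them. Put
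\[
 \Phi(s)=\phi(r^\star+s)-\phi(r^\star)-\phi'(r^\star)s\ge0,\qquad \Phi^t=\Phi(s^t),\qquad \gamma^t=\Phi'(s^t).
\]
For $t\le0$ these values do not depend on $t$, and $\Phi^0\le T^2/2$.

\emph{Step 1: drift.}
Let $\check d^{\,t}$ be the value of $d^t$ when each $\widetilde g^{\,u}$ in \eqref{eq:h} and \eqref{eq:d} is replaced by $\phi'(r^u)$. Let $\check e^{\,t}=e^t-(\check d^{\,t}-\phi'(r^\star))a$. Given $\omega$, the mean of $\check d^{\,t}$ telescopes to $\phi'(r^t)$. Therefore
\[
 \E\norm{\check e^{\,t}}^2\le\norm{e^t}^2-2\gamma^t\,a^\top e^t+(\gamma^t)^2+\Var\check d^{\,t}.
\]
By \eqref{eq:margin}, $a^\top e^t=s^t+\sum_jc_j(s^t-s^{t-2^j})$. Apply \eqref{eq:coco} with $s=s^t$, first with $s'=0$ and then with each $s'=s^{t-2^j}$. This gives
\begin{equation}\label{eq:drift}
 \E\norm{\check e^{\,t}}^2-\norm{e^t}^2\le
 \Bigl[\Var\check d^{\,t}-\sum_jc_j(\gamma^t-\gamma^{t-2^j})^2\Bigr]
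 +2\Bigl[\sum_jc_j(\Phi^{t-2^j}-\Phi^t)-\Phi^t\Bigr].
\end{equation}
We multiply by $\rho^t$, sum over $1\le t\le K$, and bound the two brackets separately.

\emph{Step 2: the first bracket.}
The index $[t]_j$ is uniform on $\{t-2^j,\dots,t-1\}$. Given its value, $[t]_{j+1}$ equals $[t]_j$ or $[t]_j-2^j$ with probability $1/2$ each. The Bernoulli coins are independent, and the mean of $\check d^{\,t}$ does not depend on $\omega$. Hence
\[
 \Var\check d^{\,t}\le(H-1)(\gamma^t-\gamma^{t-1})^2+\sum_{j<\ell}H2^{-j}\cdot2^{-j-1}\sum_{u=t-2^j}^{t-1}(\gamma^u-\gamma^{u-2^j})^2 .
\]
Terms with $u\le0$ vanish. With $V_j=\sum_{u=1}^K\rho^u(\gamma^u-\gamma^{u-2^j})^2$ and $\rho^{2^j}\le2$, we obtain
\[
 \sum_t\rho^t\Var\check d^{\,t}\le(H-1)V_0+\sum_{j<\ell}H2^{-j}V_j\le\sum_{j<\ell}c_jV_j .
\]
So the first bracket contributes at most $0$.

\emph{Step 3: the second bracket.}
Shifting the index and using $\Phi\ge0$ gives
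\[
 \sum_t\rho^t(\Phi^{t-2^j}-\Phi^t)\le(\rho^{2^j}-1)\sum_t\rho^t\Phi^t+2^j\rho^{2^j}\Phi^0 .
\]
By \eqref{eq:rho}, the second term of \eqref{eq:drift} contributes at most $4\sum_jc_j2^j\Phi^0=8H\ell\,\Phi^0\le4T^3$. Thus $\E\sum_t\rho^t\norm{\check e^{\,t}}^2\le\cE_{i-1}+4T^3$.

\emph{Step 4: rounding.}
If $\ell=0$, then $\abs{d^t-\check d^{\,t}}\le\tau_t$. If $\ell\ge1$, the absolute values of the coefficients in $d^t$ sum to at most $7H$. Only sweeps $u\ge t-H$ occur, and for these $\tau_u\le2\tau_t$. In both cases $\abs{d^t-\check d^{\,t}}\le14H\tau_t$, so
\[
 \norm{z_i^t-x_i}^2\le(1+1/T)\norm{\check e^{\,t}}^2+196(1+T)H^2\rho^{-t}.
\]
Multiply by $\rho^t$ and sum. The lemma follows from $(1+1/T)\,4T^3+196(1+T)H^2K\le400T^4$.
\end{proof}

\subsection{Global error bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:norm} and~\ref{ass:loss}, with probability at least $0.99$, Algorithm~\ref{alg:main} satisfies
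\[
 \max_{i\le T}\norm{z_i^K-x_i}\le2^{-w}.
\]
Consequently there is a block-local protocol with accuracy $w$, at most $R$ AllReduces, and bandwidth $O(\Gamma\log^2T\log(PT))$. If $\theta\ge\log(PT)$, its bandwidth is $O(\Gamma)$.
\end{theorem}

\begin{proof}
Consider a guarded run, in which any computed $\widetilde r_i^{\,t}$ with $\abs{\widetilde r_i^{\,t}-r_i^t}>\tau_t$ is immediately replaced by $r_i^t$. Lemma~\ref{lem:local} applies to this run and gives $\E\,\cE_i\le1100T^5$ for all $i$. By Markov's inequality, $\sum_i\cE_i\le\Lambda^2$ with probability at least $0.99$. On this event,
\begin{equation}\label{eq:good}
 \norm{z_i^t-x_i}\le\Lambda\tau_t\qquad\text{for all $i$ and $1\le t\le K$.}
\end{equation}
We show that the guard is then never used, so the guarded and actual runs coincide.

First, $\abs{r_i^t-r_i^\star}\le2\Lambda\tau_t$ for all $t\le K$. This holds for $t\le0$. For $t\ge1$, \eqref{eq:rho} gives $\sum_jc_j\rho^{2^j/2}\le c+\frac12$. Hence \eqref{eq:margin}, \eqref{eq:good} and induction on $t$ give
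\[
 (1+c)\abs{r_i^t-r_i^\star}\le\Lambda\tau_t+2\Lambda\tau_t\bigl(c+\tfrac12\bigr)=2\Lambda\tau_t(1+c).
\]
It follows that $\abs{\widetilde r_i^{\,t}-r_i^\star}\le3\Lambda\tau_t$ in the guarded run. For core rows we also get $\abs{\widetilde g_i^{\,t}-\widetilde g_i^{\,t-1}}\le6\Lambda\sqrt\rho\,\tau_t$.

Let $i$ be a core row. By \eqref{eq:correct}, $\abs{\bar r_i^{\,t}-\widetilde r_i^{\,t-1}}\le(6T+5)\Lambda\sqrt\rho\,\tau_t\le\Delta_t$. So Lemma~\ref{lem:mod} recovers $\bar r_i^{\,t}$ within $\tau_t/2$. The Gram errors add at most $Tu_G\cdot6\Lambda\sqrt\rho\,\tau_t=\tau_t/2$. The computed margin is therefore within $\tau_t$ of $r_i^t$.

Now let $i$ be a due row that is not core, so that $\ell\ge1$. Its public estimate is within $5\Lambda\tau_{t-H}\le10\Lambda\tau_t\le\Delta_t$ of $r_i^t$, and Lemma~\ref{lem:mod} applies again. Thus the guard is never used.

Since $\Lambda\le2^{4w}$ and $\tau_K=e^{-7w/2}\le2^{-5w}$, the error bound follows from \eqref{eq:good}. To bound the bandwidth in the worst case, abort if the coins call for more than $50$ times the expectation in Proposition~\ref{prop:cost}. This happens with probability at most $0.02$. Finally, every entry is computed from the public history and one row of $G_p$, and the output is $-\sum_id_i^Ka_i$. So the protocol is block-local.
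\end{proof}

\begin{corollary}\label{cor:free}
With $R=\lceil\min\{(Tw)^{1/3},T^{1/2}\}\rceil$ AllReduces, all $T$ iterates can be computed within $2^{-w}$, with probability at least $0.9$, at bandwidth $O(Tw\log^2T\log(PT))$.
\end{corollary}

\begin{proof}
For this $R$, $\Gamma=Tw+\min\{T^2w/R^2,\,T^2w^2/R^3\}\le2Tw$.
\end{proof}

\section{Communication Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider a protocol with accuracy $w$, at most $R$ AllReduces and bandwidth $B$.
\begin{enumerate}
\item[(a)] In all cases, $B=\Omega\bigl(Tw+\frac{T^2}R\min\{\theta,\theta^4\}\bigr)$.
\item[(b)] If the protocol is block-local and $\theta\le1$, then $B=\Omega\bigl(Tw+\frac{T^2}{R}\cdot\frac{\theta^2}{\log(2R)}\bigr)$.
\end{enumerate}
Both bounds hold for least squares with step size $1$, labels in $\{0,1\}$, and $O(T)$ features held by two ranks.
\end{theorem}

In this section $\phi_i(r)=\frac12(r-y_i)^2$. We call the two ranks that hold data Alice and Bob. The contributions of any other ranks are functions of the public history. The inputs will be random, so we fix the public random bits and obtain a deterministic protocol that succeeds with probability at least $0.9$.

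Information is measured in nats. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
 \E_\mu f\le\mathrm{KL}(\mu\,\|\,\pi)+\ln\E_\pi e^f .
\end{equation}

\subsection{Embedding a matrix chain in SGD}\label{sec:embed}
Put
\[
 m=4R+2,\qquad L=\max\{2,\lceil6m/w\rceil\},\qquad k=\lfloor(T-2)/(2mL)\rfloor,
\]
and suppose that $k\ge1$. Let $U_1,\dots,U_m$ be independent Haar-distributed orthogonal $k\times k$ matrices. Let $v_0=e_1$ and $v_j=U_jv_{j-1}$. The features form registers $0,\dots,m$ of $k$ coordinates each. Alice holds the odd registers and Bob the even ones.

The first row is $e_1$ in register $0$, with label $1$. It writes $v_0$ to that register. All other labels are $0$. Stages $j=1,\dots,m$ follow. In stage $j$, for $l=1,\dots,L$ in turn, we use the $k$ rows
\[
 \bigl(-\sin\alpha_l\;e_i,\ \ \cos\alpha_l\;U_je_i\bigr),\qquad i=1,\dots,k,\qquad \alpha_l=\frac{\pi l}{2L},
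\]
supported on registers $j-1$ and $j$. Each stage is followed by $\lfloor T/(2m)\rfloor$ zero rows, and further zero rows bring the total to $T$. The matrix $U_j$ appears only in register $j$. So Alice's input consists of the odd matrices and Bob's of the even ones.

\begin{lemma}\label{lem:embed}
Register $m$ of $x_T$ equals $\zeta v_m$, for a known number $\zeta\ge2^{-w/2}$. Any $1+\lfloor T/(12R)\rfloor$ consecutive rows of a local Gram matrix depend on at most one of the $U_j$.
\end{lemma}

\begin{proof}
For fixed $j$ and $l$, the $k$ rows are orthonormal. Their SGD steps project registers $j-1$ and $j$ onto the subspace $\{(\cos\alpha_l\;y,\ \sin\alpha_l\;U_jy):y\in\R^k\}$. This projection maps
\[
 (\cos\alpha_{l-1}\;y,\ \sin\alpha_{l-1}\;U_jy)\longmapsto\cos\tfrac{\pi}{2L}\cdot(\cos\alpha_l\;y,\ \sin\alpha_l\;U_jy).
\]
Stage $j$ therefore maps $(y,0)$ to $\cos^L(\frac\pi{2L})\,(0,U_jy)$. For $L\ge2$ we have $\cos^L(\frac\pi{2L})\ge e^{-2/L}$. Hence $\zeta\ge e^{-2m/L}\ge e^{-w/3}\ge2^{-w/2}$.

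Since $m\le6R$, the zero rows ensure that a window of the stated length meets at most one stage. On a given rank, the rows of that stage are supported in a single register. Their local inner products with all other rows depend only on the matrix of that register. The Gram row of the first data row depends on no matrix.
\end{proof}

The holder of register $m$ can divide its output by $\zeta$ and multiply by $U_m^\top$. The result $\widehat v$ satisfies
\begin{equation}\label{eq:goal}
 \Pr\bigl[\norm{\widehat v-v_{m-1}}\le2^{-w/2}\bigr]\ge0.9 .
\end{equation}
For a block-local protocol, register $m$ of $Y^\top d$ is $U_m$ times a public vector. In that case $\widehat v$ is public.

\subsection{Unrestricted protocols}
The proof shows that $v_j$ stays far from every low-dimensional subspace that can be named after $j-1$ rounds.

\begin{lemma}\label{lem:two}
For every even $q$ with $2\le q\le k/4$, a protocol satisfying \eqref{eq:goal} has
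\[
 0.3\,w\le\frac{8B}{kq}+\frac{2mq}k .
\]
\end{lemma}

\begin{proof}
Let $\Pi_t$ list the contributions of Alice and Bob to the first $t$ AllReduces, with $\Pi_t=\Pi$ for $t\ge R$. Put $D_j=I(U_j;\Pi\mid U_1,\dots,U_{j-1})$. By the chain rule, $\sum_jD_j\le2B$. We use the rectangle property of protocols: the two inputs remain independent after conditioning on an initial sequence of messages and on any fixed set of the matrices.

Let $\cG_j$ be generated by $\Pi_{j-1}$ and $U_1,\dots,U_{j-1}$. Define
\[
 \kappa_j=\inf_V\ \E\ln\dist(v_j,V),
\]
where $V$ ranges over $\cG_j$-measurable linear subspaces of dimension at most $q$. The infimum is unchanged if $V$ is only required to be conditionally independent of $v_j$ given $\cG_j$, because the extra randomness can be fixed.

\emph{Step 1: a moment bound.}
Let $u$ be uniform on the unit sphere of a space of dimension $k'\ge k-q$, and let $W$ be a subspace of dimension $q$. Then $\dist(u,W)^2$ has the distribution $\mathrm{Beta}(a,q/2)$ with $a=(k'-q)/2\ge k/4$. Hence
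\begin{equation}\label{eq:beta}
 \E\,\dist(u,W)^{-k/4}=\prod_{l=0}^{q/2-1}\frac{a+l}{a+l-k/8}\le2^{q/2}\le e^{q/2}.
\end{equation}
The same bound holds for smaller subspaces. By Jensen's inequality, $\kappa_1\ge-2q/k$.

\emph{Step 2: one link of the chain.}
Suppose that $\kappa_j$ is finite. We claim that
\begin{equation}\label{eq:link}
 \kappa_{j+1}\ge\kappa_j-\frac{4D_{j+1}}{kq}-\frac{2q}k .
\end{equation}
By symmetry, let Alice hold $U_j$ and Bob hold $U=U_{j+1}$. Let $\cH$ be generated by $\cG_j$ and Bob's message in round $j$, if there is one. Given $\cH$, the two inputs are independent, and Alice's input has the same law as it has given $\cG_j$.

Let $W$ be a $\cG_{j+1}$-measurable subspace of dimension at most $q$. Given $\cH$, the pair $(v_j,W)$ is a function of Alice's input. Conditionally on $\cH$, draw $q$ independent copies $(y_i,W_i)$ of this pair, independently of $U$. Each triple $(U,y_i,W_i)$ has the law of $(U_{j+1},v_j,W)$.

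Let $V_i=\operatorname{span}(y_1,\dots,y_{i-1})$. It is independent of $y_i$ given $\cG_j$, so $\E\ln\dist(y_i,V_i)\ge\kappa_j$. In particular, $y_i\notin V_i$ almost surely. Let $u_i$ be the unit vector along the component of $y_i$ orthogonal to $V_i$, and put
\[
 X_i=-\ln\dist(Uu_i,\ W_i+UV_i)\ge0 .
\]
Then $\dist(Uy_i,W_i)\ge\dist(Uy_i,W_i+UV_i)=\dist(y_i,V_i)\,e^{-X_i}$. Taking logarithms and summing over $i$ gives
\[
 q\,\E\ln\dist(v_{j+1},W)\ge q\kappa_j-\sum_i\E X_i .
\]

Fix the copies, and suppose for the moment that $U$ is Haar-distributed. The restriction of $U$ to $V_i$ determines $X_1,\dots,X_{i-1}$. Given this restriction, $Uu_i$ is uniform on the unit sphere of $(UV_i)^\perp$. The projection of $W_i$ onto that space has dimension at most $q$. Applying \eqref{eq:beta} $q$ times gives $\E_{\rm Haar}\exp(\frac k4\sum_iX_i)\le e^{q^2/2}$.

The actual law of $U$, given $\cH$ and the copies, is its law given $\cH$. The expected divergence of this law from Haar measure is $I(U;\cH)\le D_{j+1}$. By \eqref{eq:dv}, $\frac k4\sum_i\E X_i\le D_{j+1}+q^2/2$. This proves \eqref{eq:link}.

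\emph{Step 3: the output.}
Summing \eqref{eq:link} gives $\kappa_{m-1}\ge-8B/(kq)-2mq/k$. Since $m-2\ge R$, the whole transcript is $\cG_{m-1}$-measurable. The vector $\widehat v$ is computed by the rank that does not hold $U_{m-1}$, so it is independent of $v_{m-1}$ given $\cG_{m-1}$. The distance from $v_{m-1}$ to $\operatorname{span}(\widehat v)$ is always at most $1$. By \eqref{eq:goal}, $\kappa_{m-1}\le-0.45\,w\ln2\le-0.3\,w$.
\end{proof}

\subsection{Block-local protocols}\label{sec:many}
Lemma~\ref{lem:two} gives up some accuracy at every link, and these losses add up when $w\ll m$. To avoid this, we track the average time at which $v_j$ becomes known.

By Lemma~\ref{lem:embed}, each field of a block-local protocol depends on at most one matrix. We may therefore regard the protocol as one among $m$ players, where player $j$ holds $U_j$. In each of $R$ rounds the players write simultaneously on a public board, and they write at most $2B$ bits in total. Given the board, the matrices are independent, because its likelihood is a product of one factor for each player.

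\begin{lemma}\label{lem:haar}
Let $U$ be a Haar-distributed orthogonal $k\times k$ matrix. For any observation $\cF$,
\[
 \E\fnorm{\E[U\mid\cF]}^2\le\frac6k\,I(U;\cF).
\]
\end{lemma}

\begin{proof}
Let $Z=U\abs Z$ be the polar decomposition of a standard Gaussian matrix. Its factors are independent, and $\E\abs Z=\alpha I$ for a scalar $\alpha$. We have $\E\tr\abs Z^2=k^2$ and $\E\tr\abs Z^4=k^2(2k+1)\le3k^3$. H\"older's inequality then gives $\alpha^2\ge k/3$. Since $U=\E[Z\mid U]/\alpha$, Jensen's inequality gives $\ln\E e^{\langle\Theta,U\rangle}\le3\fnorm\Theta^2/(2k)$ for every matrix $\Theta$. Apply \eqref{eq:dv} to the conditional law of $U$ with $\Theta=\frac k3\,\E[U\mid\cF]$, and take expectations.
\end{proof}

\begin{lemma}\label{lem:many}
A block-local protocol satisfying \eqref{eq:goal} has
\[
 B\ge\frac{Rk^2}{576\ln(m+1)}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=12\ln(m+1)/k$. For any state of the board, let $M_j$ be the conditional mean of $U_j$. It has operator norm at most $1$. Define
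\[
 J_j=(1+1/m)I-M_jM_j^\top\succeq I/m .
\]

\emph{Step 1: extra observations.}
After each round we add observations to the board until, for every $j$,
\begin{equation}\label{eq:pin}
 \Var(y^\top U_jx\mid\text{board})\le\lambda\,y^\top J_jy\qquad\text{for all unit vectors }x,y .
\end{equation}
The empty board satisfies this condition. While it fails for $j$, take the first violating pair $(x,y)$ from a fixed countable dense set, and let $\sigma^2$ be the conditional variance. Publish $y^\top U_jx+\sigma\chi$, where $\chi$ is a fresh standard Gaussian. The original messages ignore these observations. The matrices remain independent given the enlarged board. Each observation carries at most $\frac12\ln2$ nats about them.

We bound the total number $\nu$ of observations. Let $\delta M$ be the change in $M_j$ caused by a message or an observation. Let $C=\E[\delta M\,\delta M^\top]$, conditionally on the preceding board. Since $\delta M$ has mean zero, the new $J_j$ has mean $J_j-C$. By concavity, $\ln\det J_j$ decreases in expectation by at least $\tr(J_j^{-1}C)\ge0$.

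For an extra observation, the best linear estimate of $y^\top U_jx$ already explains half of its variance. Hence $y^\top Cy\ge\E(y^\top\delta M\,x)^2\ge\sigma^2/2$, and
\[
 \tr(J_j^{-1}C)\ge\frac{y^\top Cy}{y^\top J_jy}\ge\frac\lambda2 .
\]
As $\ln\det J_j$ is bounded, $\E\nu$ is finite, and the procedure stops almost surely.

Let $\cF_t$ be the enlarged board after round $t$, and use a superscript $t$ for quantities conditioned on it. Put $S=\sum_j\E\fnorm{M_j^R}^2\le mk$. By convexity, $\ln\frac{1+1/m}{1+1/m-y}\le y\ln(m+1)$ for $y\in[0,1]$. Applying this to the squared singular values of the $M_j^R$ bounds the total decrease of the log-determinants, so
\[
 \tfrac\lambda2\,\E\nu\le S\ln(m+1).
\]
The matrices are independent a priori, so $\sum_jI(U_j;\cF_R)\le I(U_1,\dots,U_m;\cF_R)\le2B+\frac12\E\nu$. Lemma~\ref{lem:haar} now gives
\[
 S\le\frac6k\Bigl(2B+\frac{S\ln(m+1)}\lambda\Bigr)=\frac{12B}k+\frac S2 .
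\]
Thus $S\le24B/k$.

\emph{Step 2: the covariance of the chain stays small.}
Let $\mu_j^t$ and $\Sigma_j^t$ be the mean and covariance of $v_j$ given $\cF_t$. Conditional independence gives $\mu_j^t=M_j^t\mu_{j-1}^t$. Conditioning on the unit vector $v_{j-1}$ and using \eqref{eq:pin} gives
\[
 \Sigma_j^t\preceq M_j^t\,\Sigma_{j-1}^t(M_j^t)^\top+\lambda J_j^t .
\]
By induction on $j$, starting from $\Sigma_0^t=0$, we get $\Sigma_j^t\preceq\lambda(1+j/m)I\preceq2\lambda I$.

\emph{Step 3: each link delays the chain.}
Let $f_j(t)=\E\norm{\mu_j^t}^2$, and fix $j\ge2$. Put $Q^t=(M_j^t)^\top M_j^t$. Given $\cF_{t-1}$, the messages and observations of different players in round $t$ are independent. So $M_j^t$ is conditionally independent of $(\mu_{j-1}^t,\Sigma_{j-1}^t)$. The increment $\mu_{j-1}^t-\mu_{j-1}^{t-1}$ has conditional mean zero and conditional covariance $\Sigma_{j-1}^{t-1}-\E[\Sigma_{j-1}^t\mid\cF_{t-1}]$. Therefore
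\begin{equation}\label{eq:split}
 f_j(t)=\E\norm{M_j^t\mu_{j-1}^{t-1}}^2+\E\tr\bigl(Q^t(\Sigma_{j-1}^{t-1}-\Sigma_{j-1}^t)\bigr).
\end{equation}
The first term is at most $f_{j-1}(t-1)$. The second measures what passes through link $j$ without waiting a round. We bound it over all rounds at once. Summation by parts, with $Q^0=0$ and $\tr(Q^R\Sigma_{j-1}^R)\ge0$, gives
\[
 \sum_{t=1}^R\E\tr\bigl(Q^t(\Sigma_{j-1}^{t-1}-\Sigma_{j-1}^t)\bigr)
 \le\sum_{t=1}^R\E\tr\bigl((Q^t-Q^{t-1})\Sigma_{j-1}^{t-1}\bigr)
 \le2\lambda\,\E\fnorm{M_j^R}^2 .
\]
The last inequality uses Step~2 and $\E[Q^t-Q^{t-1}\mid\cF_{t-1}]\succeq0$, which holds because $M_j^t$ is a martingale.

Let $F_j=\sum_{t=1}^Rf_j(t)$. Since $f_{j-1}(0)=0$, summing \eqref{eq:split} over $t$ gives
\begin{equation}\label{eq:delay}
 F_j\le F_{j-1}-f_{j-1}(R)+2\lambda\,\E\fnorm{M_j^R}^2 .
\end{equation}

\emph{Step 4: the output.}
Project the public vector $\widehat v$ onto the unit ball. This preserves \eqref{eq:goal}. Since $2^{-w/2}\le0.1$,
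\[
 \E\langle\widehat v,\mu_{m-1}^R\rangle=\E\langle\widehat v,v_{m-1}\rangle\ge0.9\cdot0.9-0.1=0.71 .
\]
Hence $f_{m-1}(R)\ge0.71^2>\frac12$. The $M_j^R$ are contractions, so $f_j(R)\ge\frac12$ for all $j\le m-1$. Sum \eqref{eq:delay} over $2\le j\le m-1$ and use $F_1\le R$:
\[
 0\le F_{m-1}\le R-\frac{m-2}2+2\lambda S=-R+2\lambda S .
\]
Thus $R\le2\lambda S\le576\,B\ln(m+1)/k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first prove $B=\Omega(Tw)$. For each $i\le\lfloor T/2\rfloor$, give Alice a coordinate $e_i$ and Bob a coordinate $e_i'$. Use the row $\psi_ie_i$ with label $1$, followed by the row $(e_i+e_i')/\sqrt2$ with label $0$. Add a zero row if $T$ is odd. Bob's $i$-th coordinate of $x_T$ is then $-\psi_i/2$.

Choose the $\psi_i$ independently and uniformly among the multiples of $2^{3-w}$ in $[0,1)$. Bob's input does not depend on them, but a correct output determines them all. He receives at most $B$ bits, so $2^B\ge0.9\cdot2^{(w-3)\lfloor T/2\rfloor}$. This gives $B=\Omega(Tw)$.

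Now put $k_0=(T/R)\min\{1,\theta\}$ and $q_0=k_0\min\{1,\theta\}$. The second term in (a) equals $k_0q_0w$, and the second term in (b) equals $Rk_0^2/\log(2R)$. In Section~\ref{sec:embed} we have $m\le6R$ and $L\le37\max\{1,1/\theta\}$. So $k=\Omega(k_0)$ once $k_0$ exceeds an absolute constant.

(a) If $q_0$ is below a sufficiently large constant, then $k_0q_0w=O(Tw)$ and we are done. Otherwise, let $q$ be the largest even integer not exceeding $\min\{k/4,\,kw/(20m)\}$. Then $q\ge2$, $q=\Omega(q_0)$ and $2mq/k\le0.1\,w$. Lemma~\ref{lem:two} gives $B\ge kqw/40=\Omega(k_0q_0w)$.

(b) If $k_0$ is below a sufficiently large constant, then $Rk_0^2=O(T)$ and we are done. Otherwise, Lemma~\ref{lem:many} gives $B=\Omega(Rk_0^2/\log(2R))$. \qed

\section{Discussion}

The one-for-one exchange of latency for bandwidth in CA-SGD can be avoided. At fixed accuracy, the Gram traffic falls like $R^{-2}$ until $R$ reaches $w$, and like $R^{-3}$ afterwards. The first rate is optimal for all protocols, and the second for all block-local protocols, up to logarithms.

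The analysis also changes the role of the Gram precision studied in \cite{DSG26}. In a single sweep, Gram errors limit the final accuracy. In pipelined sweeps they multiply only differences between successive sweeps, so they affect only the rate of refinement. This is why $O(w/R+\log(PT))$ bits per entry suffice.

Three limitations remain. First, for unrestricted protocols and $\theta<1$ there is a gap between $\theta^4$ and $\theta^2$. Lemma~\ref{lem:many} uses the conditional independence of all the matrices, which an unrestricted message can destroy. We conjecture that \eqref{eq:law} holds for these protocols as well, up to logarithms. Second, the lower bounds use least squares, and we have not proved them for the logistic loss alone. Third, the results concern communication only. We take local arithmetic to be exact, Algorithm~\ref{alg:main} makes up to $R$ passes over the sampled rows, and its constants are not tuned. We make no claim about wall-clock speedup.

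\end{document}
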